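\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{note}{Note}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ID}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ARE}{\operatorname{ARE}}
\newcommand{\est}[1]{\widehat{\theta}_{\mathrm{#1}}}

\begin{document}

\begin{center}
{\LARGE Censored and Trimmed Moments for a Single-parameter\\[6pt]
Pareto Distribution: A First-moment Proof of Equal Efficiency}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf\em Abstract}.
A loss model can be protected against outliers by trimming fixed
proportions of the sample, or by truncating or censoring it at fixed
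thresholds. \citet{P21} showed that, for a single-parameter Pareto
model, censored and trimmed moment estimators with matching tail
probabilities have the same asymptotic relative efficiency. We give a
short, self-contained proof. Up to a constant, the censored and trimmed
sums differ by two gaps, one for each threshold. Each gap is
nonnegative and has bounded mean, so Markov's inequality disposes of
it. No variance is evaluated, and no limit theorem for $L$-statistics
or sample quantiles is used. The argument also shows that the two
estimators differ by only $O_p(1/n)$. Poudyal's general limit theorem
for truncated moments is derived from a classical one-line identity.

\medskip
{\bf\em Keywords \& Phrases}.
Censored Moments; Claim Severity; Excess of Loss; Largest Claims;
Relative Efficiency; Trimmed Moments.
\end{quote}

\section{Introduction}

Robust estimators of claim severity give up some efficiency in return
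for protection against extreme observations, and one would like to know
how much. The method of {\em trimmed moments} (MTM) of \citet{BJZ09}
discards fixed proportions of the ordered losses. \citet{P21} works with
fixed thresholds instead. His method of {\em truncated moments} (MTuM)
discards the losses outside the thresholds, and his method of
{\em censored moments} (MCM) moves them to the nearer threshold. That
paper designates two theorems as main results. Its Theorem 2.3 gives
the asymptotic normality of MTuM estimators. Its Theorem 3.5, our
principal subject, says that MCM and MTM are equally efficient for the
Pareto~I distribution.

The original proof of Theorem 3.5 imports the asymptotic variance of MTM
from \citet{BJZ09}, which rests on the limit theory of $L$-statistics
\citep{CGJ67}. It then expresses the censored variance through
incomplete gamma functions and checks that the two formulas agree. This
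check can be avoided, since the asymptotic variance of a trimmed mean is
known to be a rescaled winsorized variance (\citealp{B65,S73}; see also
\citealp[Corollary 2]{P24}). The work then lies in the limit theorem for
the trimmed mean. The shortest earlier proofs known to us approximate a
trimmed sum by a sum of censored variables \citep{GH11,WZ22}. In the
very economical version of \citet[Corollaries 3.1 and 3.3]{WZ22}, the
error at a threshold $c=F^{-1}(t)$ is shown to lie between $0$ and
\[
\bigl(F_n(c)-t\bigr)\bigl(c-F_n^{-1}(t)\bigr),
\]
where $F_n$ is the empirical distribution function. The first factor is
controlled by the binomial central limit theorem, and the second by the
consistency of sample quantiles.

For the Pareto~I model, this upper bound and both limit statements can
be dropped. Since the error is nonnegative, it suffices to bound its
mean, and that mean is given by a harmonic sum. The ingredients are old.
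Nonnegativity is the easy half of the variational formula for a sum of
largest values \citep{RU00,OT03}. In expectation it is the bound of
\citet{B78} on the premium of a largest claims treaty, whose accuracy in
large portfolios was studied by \citet{K82}. The harmonic sum comes from
the spacings of an exponential sample \citep{R53}. Our contribution is
to observe that this comparison of premiums can replace the asymptotic
theory of the trimmed mean in the proof of Theorem 3.5. For Theorem 2.3
we shorten the original proof by the usual centering of a ratio
estimator \citep[Chapter 6]{C77}; we claim no new idea there.

Section \ref{sec:mtum} treats truncated moments. Section
\ref{sec:pareto}, which can be read independently, proves the efficiency
theorem, and Section \ref{sec:end} concludes. The Appendix obtains the
companion identity for influence functions from the same inequality.

\section{Method of Truncated Moments}\label{sec:mtum}

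\subsection{Definition}

Let $X,X_1,X_2,\ldots$ be i.i.d.\ with cdf $F(\cdot\,|\,\bm\theta)$,
where $\bm\theta\in\mathbb{R}^k$. For $1\le j\le k$, fix a function
$h_j$ and an interval $A_j=(d_j,u_j]$ such that
$p_j:=\mathbb{P}(X\in A_j)>0$ and $\E[h_j(X)^2\mid X\in A_j]<\infty$.
The population and sample truncated moments are
\[
\mu_j=\E[h_j(X)\mid X\in A_j],\qquad
\widehat\mu_j=\frac{1}{np_{j,n}}\sum_{i=1}^n h_j(X_i)\ID\{X_i\in A_j\},
\]
where $p_{j,n}$ is the fraction of the sample in $A_j$. The MTuM
estimator is $\widehat{\bm\theta}=g(\widehat{\bm\mu})$, where $g$ solves
the moment equations, so that $g(\bm\mu)=\bm\theta$. As in the original
theorem, $g$ is taken to be differentiable at $\bm\mu$, with Jacobian
$\bm D$. Here and below, an estimator may be given any value when it is
undefined; this event will have probability tending to zero.

\subsection{Asymptotic Properties}

\begin{thm}[{\citealp[Theorems 2.2 and 2.3]{P21}}]\label{thm:mtum}
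Put $\psi_j(x)=(h_j(x)-\mu_j)\ID\{x\in A_j\}/p_j$, and let $\bm\Sigma$
have entries $\sigma^2_{jj'}=\E[\psi_j(X)\psi_{j'}(X)]$. Then
\[
\sqrt n\,(\widehat{\bm\mu}-\bm\mu)\xrightarrow{d}N(\bm0,\bm\Sigma)
\quad\text{and}\quad
\sqrt n\,(\widehat{\bm\theta}-\bm\theta)\xrightarrow{d}
N(\bm0,\bm D\bm\Sigma\bm D').
\]
\end{thm}

\begin{proof}
Whenever $p_{j,n}>0$,
\[
\sqrt n\,(\widehat\mu_j-\mu_j)
=\frac{p_j}{p_{j,n}}\cdot\frac1{\sqrt n}\sum_{i=1}^n\psi_j(X_i).
\]
Since $\E\psi_j(X)=0$ and $p_{j,n}\to p_j$ almost surely, the
multivariate central limit theorem and Slutsky's lemma give the first
limit. The second follows because
$\widehat{\bm\theta}-\bm\theta
=\bm D(\widehat{\bm\mu}-\bm\mu)+o_p(n^{-1/2})$.
\end{proof}

\begin{note}
Write $p_{jj'}$, $\mu_{W_{jj'}}$ and $\mu_{Y_{jj'}}$ for the integrals
of $1$, $h_j$ and $h_jh_{j'}$ over $A_j\cap A_{j'}$ with respect to $F$.
Multiplying out $\psi_j\psi_{j'}$ gives
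\[
\sigma^2_{jj'}=\frac{\mu_{Y_{jj'}}-\mu_j\mu_{W_{j'j}}
-\mu_{j'}\mu_{W_{jj'}}+\mu_j\mu_{j'}p_{jj'}}{p_jp_{j'}}.
\]
The formula in \citet[Theorem 2.2]{P21} reduces to this one once its
first $\mu_{W_{jj'}}$ is read as $\mu_{W_{j'j}}$. That index is a
misprint: without truncation, the printed formula gives
$\E[h_j(X)h_{j'}(X)]-\mu_j^2$ in place of the covariance. \qed
\end{note}

\section{Pareto I Distribution}\label{sec:pareto}

A Pareto~I loss $Y$ with known minimum $x_0$ satisfies
$\mathbb{P}(Y>y)=(x_0/y)^\alpha$ for $y\ge x_0$. All the estimators are
applied to $X=\log(Y/x_0)$, which is exponential with mean
$\theta=1/\alpha$. So let $X_1,\ldots,X_n$ be i.i.d.\ with cdf
$F(x\,|\,\theta)=1-e^{-x/\theta}$, $x\ge0$, and order statistics
$X_{1:n}\le\cdots\le X_{n:n}$. The maximum likelihood estimator (MLE) is
the sample mean, whose variance is $\theta^2/n$. An estimator with
$\sqrt n\,(\widehat\theta-\theta)\xrightarrow{d}N(0,v)$ therefore has
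asymptotic relative efficiency
$\ARE(\widehat\theta,\est{MLE})=\theta^2/v$.

\subsection{Methods of Censored and Trimmed Moments}

Fix thresholds $0\le d<u\le\infty$, and put $a=F(d\,|\,\theta)$ and
$b=1-F(u\,|\,\theta)$. Define
\begin{equation}\label{eq:kappa}
\kappa:=-\int_a^{1-b}\log(1-v)\,dv
=\int_d^u\frac{x}{\theta^2}\,e^{-x/\theta}\,dx>0,
\end{equation}
where we substituted $v=F(x\,|\,\theta)$. Thus
$\theta\kappa=\E[X\ID\{d<X\le u\}]$.

\medskip\noindent
(i) {\em Censoring.} The censored loss $Z=\min\{\max(d,X),u\}$ satisfies
\begin{equation}\label{eq:Z}
Z=d+(X-d)_+-(X-u)_+,\qquad \E Z=ad+\theta\kappa+bu,
\end{equation}
where $y_+=\max(y,0)$ and $0\cdot\infty=0$. When the parameter is $t$,
the mean of $Z$ is
\[
M(t)=d+\int_d^u e^{-x/t}\,dx .
\]
The estimator $\est{MCM}$ is the solution of $M(t)=\overline Z_n$, where
$\overline Z_n$ is the mean of the censored observations.

\medskip\noindent
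(ii) {\em Trimming.} Let $r=\lfloor na\rfloor$, $s=\lfloor nb\rfloor$
and $T_n=X_{r+1:n}+\cdots+X_{n-s:n}$. When the parameter is $t$, the
population trimmed mean with proportions $a$ and $b$ is
$t\kappa/(1-a-b)$. Equating it to $T_n/(n-r-s)$ gives
\begin{equation}\label{eq:mtm}
\est{MTM}=\frac{1-a-b}{n-r-s}\cdot\frac{T_n}{\kappa}
=\bigl(1+O(1/n)\bigr)\frac{T_n}{n\kappa}.
\end{equation}

\subsection{Equality of the Efficiencies}

Let $S_m$ be the sum of the $m$ largest observations, with $S_0=0$. We
compare it with the total excess over a retention $c$ through the gap
\[
G(m,c):=mc+\sum_{i=1}^n(X_i-c)_+-S_m .
\]

\begin{lemma}\label{lem:gap}
Let $1\le m\le n$, $0\le c<\infty$ and $\lambda=ne^{-c/\theta}$. Then
\[
G(m,c)\ge0\quad\text{and}\quad
\E\,G(m,c)\le\theta\left(1+\frac{(m-\lambda)^2}{\lambda}\right).
\]
\end{lemma}

\begin{proof}
Summing $X_i\le c+(X_i-c)_+$ over the $m$ largest observations shows
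that $G(m,c)\ge0$.

Put $X_{0:n}=0$. By lack of memory, the spacing
$X_{n-j+1:n}-X_{n-j:n}$ is distributed as the minimum of $j$ independent
copies of $X$, so its mean is $\theta/j$. It contributes to each of the
$j$ largest observations, and hence $\min(j,m)$ times to $S_m$. Thus
\[
\frac{\E S_m}{\theta}=\sum_{j=1}^n\min\Bigl(1,\frac mj\Bigr)
\ge\int_1^n\min\Bigl(1,\frac my\Bigr)\,dy=m-1+m\log\frac nm .
\]
Also $c=\theta\log(n/\lambda)$ and $n\E(X-c)_+=\theta\lambda$. Using
$\log y\le y-1$, we get
\[
\frac{\E\,G(m,c)}{\theta}\le1+\lambda-m+m\log\frac m\lambda
\le1+\frac{(m-\lambda)^2}{\lambda}.\qedhere
\]
\end{proof}

We can now prove the main result. Equation \eqref{eq:are} below is
Theorem 3.5 of \citet{P21}.

\begin{thm}\label{thm:main}
Let $\theta>0$, $0\le d<u\le\infty$, $a=F(d\,|\,\theta)$ and
$b=1-F(u\,|\,\theta)$. Then each of $\est{MCM}$ and $\est{MTM}$ has the
expansion
\begin{equation}\label{eq:exp}
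\theta+\frac{\overline Z_n-\E Z}{\kappa}+O_p(1/n).
\end{equation}
Consequently both estimators are asymptotically normal, and
\begin{equation}\label{eq:are}
\ARE\bigl(\est{MCM},\est{MLE}\bigr)
=\ARE\bigl(\est{MTM},\est{MLE}\bigr)
=\frac{\theta^2\kappa^2}{\Var Z}.
\end{equation}
\end{thm}

\begin{proof}
{\em Trimming.} Since $T_n=S_{n-r}-S_s$, the first part of \eqref{eq:Z}
gives the identity
\begin{equation}\label{eq:id}
n\overline Z_n-T_n=rd+su+G(n-r,d)-G(s,u).
\end{equation}
If $u=\infty$, then $s=0$ and the two terms containing $u$ are omitted.
Otherwise $s\ge1$ for large $n$. The gaps in \eqref{eq:id} have
$(m,\lambda)=(n-r,\,n-na)$ and $(m,\lambda)=(s,\,nb)$. In each case
$|m-\lambda|<1$ and $\lambda\to\infty$, so each gap is $O_p(1)$ by Lemma
\ref{lem:gap} and Markov's inequality. Dividing by $n$ and using the
second part of \eqref{eq:Z},
\[
T_n/n=\overline Z_n-ad-bu+O_p(1/n)
=\theta\kappa+(\overline Z_n-\E Z)+O_p(1/n).
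\]
By \eqref{eq:mtm}, $\est{MTM}$ has the expansion \eqref{eq:exp}.

{\em Censoring.} The function $M$ is smooth on $(0,\infty)$, and
$M'(t)=\int_d^u xt^{-2}e^{-x/t}\,dx>0$. It therefore has a smooth
inverse on an open interval containing $M(\theta)=\E Z$, and
$M'(\theta)=\kappa$ by \eqref{eq:kappa}. Since $0<\Var Z<\infty$, the
central limit theorem gives
\begin{equation}\label{eq:clt}
\sqrt n\,(\overline Z_n-\E Z)\xrightarrow{d}N(0,\Var Z).
\end{equation}
Hence $\est{MCM}=M^{-1}(\overline Z_n)$ exists with probability tending
to one, and Taylor's formula for $M^{-1}$ gives \eqref{eq:exp}.

By \eqref{eq:exp} and \eqref{eq:clt}, both estimators satisfy
$\sqrt n\,(\widehat\theta-\theta)\xrightarrow{d}N(0,\kappa^{-2}\Var Z)$,
which proves \eqref{eq:are}.
\end{proof}

\begin{note}
The variance formula of \citet{BJZ09}, which the original proof takes as
input, is now a consequence. With the uniform variable
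$U=F(X\,|\,\theta)$ we have
$Z=d+\theta\int_a^{1-b}\ID\{U>v\}(1-v)^{-1}\,dv$. Fubini's theorem, used
as in Hoeffding's covariance identity, gives
\[
\Var Z=\theta^2\int_a^{1-b}\!\!\int_a^{1-b}
\frac{\min(v,w)-vw}{(1-v)(1-w)}\,dv\,dw .
\]
In the notation of \citet{P21}, $\Var Z=\theta^2J(a,1-b)$ and
$\kappa=-I(a,1-b)$, so the common efficiency is $I^2/J$. \qed
\end{note}

\section{Concluding Remarks}\label{sec:end}

Censoring and trimming are equally efficient for the Pareto~I model
because, on the same sample, the two estimates agree to within
$O_p(1/n)$. The comparison rests on the identity \eqref{eq:id}, the sign
of the gaps, and one expectation.

The exponential spacings are what make that expectation elementary. For
a general severity distribution, \eqref{eq:id} and the sign remain
valid, and a bound of order $o(\sqrt n)$ on the mean gaps would suffice
to linearize the trimmed sum. We have proved such a bound only for the
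model of Theorem \ref{thm:main}. The argument of \citet{WZ22} uses more
ingredients but covers general distributions.

\appendix
\section{Influence Functions}

This appendix is not used above. It derives Theorem 3.6 of \citet{P21}
from the population form of the inequality $G\ge0$. The two-sided bound
in the proof is the usual envelope argument; compare
\citet[Theorem 2.1]{WZ22}. The original proof divides by the density.
Here we need only uniqueness of the two quantiles.

For a cdf $H$ whose support is bounded below, let
\[
\mu_{\mathrm{MCM}}[H]=\int\min\{\max(d,y),u\}\,dH(y),\qquad
\mu_{\mathrm{MTM}}[H]=\frac1{1-a-b}\int_a^{1-b}H^{-1}(v)\,dv .
\]
The influence function $IF(\mu,x)$ at $F$ is the right derivative of
$\mu[F_\varepsilon]$ at $\varepsilon=0$, where
$F_\varepsilon=(1-\varepsilon)F+\varepsilon\delta_x$.

\begin{thm}
Let $F$ be the continuous cdf of a nonnegative loss, and let
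$0<a<1-b<1$. Suppose that $d$ and $u$ are the unique solutions of
$F(d)=a$ and $F(u)=1-b$. Then, for every real $x$,
\[
IF(\mu_{\mathrm{MCM}},x)=(1-a-b)\,IF(\mu_{\mathrm{MTM}},x).
\]
\end{thm}

\begin{proof}
Let $t\in\{a,1-b\}$ and $L_H(t)=\int_0^tH^{-1}(v)\,dv$. Bound
$\min\{H^{-1}(v),c\}$ by $H^{-1}(v)$ for $v\le t$ and by $c$ for $v>t$.
Integrating over $v$ gives
\[
L_H(t)\ge\int\min(y,c)\,dH(y)-(1-t)c,
\quad\text{with equality at }c=H^{-1}(t).
\]
Put $c_\varepsilon=F_\varepsilon^{-1}(t)$ and
$\varphi(c)=\min(x,c)-\int\min(y,c)\,dF(y)$. Applying the last display
to $F$ and $F_\varepsilon$, at both $c_0$ and $c_\varepsilon$, yields
\[
\varepsilon\varphi(c_0)\le L_{F_\varepsilon}(t)-L_F(t)
\le\varepsilon\varphi(c_\varepsilon).
\]
We have $c_\varepsilon\to c_0$, because
$|F_\varepsilon-F|\le\varepsilon$ and $F(c_0-\eta)<t<F(c_0+\eta)$ for
every $\eta>0$. As $\varphi$ is continuous, $L_{F_\varepsilon}(t)$ has
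right derivative $\varphi(c_0)$ at zero. Hence
$(1-a-b)\,IF(\mu_{\mathrm{MTM}},x)=\varphi(u)-\varphi(d)$. This is also
$IF(\mu_{\mathrm{MCM}},x)$, since
$\mu_{\mathrm{MCM}}[H]=d+\int[\min(y,u)-\min(y,d)]\,dH(y)$ is affine
in $H$.
\end{proof}

For $d\le x\le u$ the identity extends to $a=0$, and to $b=0$ when the
mean is finite. Indeed, in the first case $L_H(0)=0=\varphi(d)$. In the
second, $L_H(1)$ is the mean, whose influence function is $\varphi(u)$.

\end{document}
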